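# How Well Can Any Distance Predict Transfer between Predict-then-Optimize Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distances are used to forecast how well a model trained on one task will serve another. For Predict-then-Optimize (PtO) tasks, Rodriguez-Diaz et al. (2025) proposed the decision-aware distance OTD³ and scored it by the $R^2$ of a regression against regret transferability. We determine the best score that any symmetric distance can reach, for zero-shot transfer with a linear objective. With standard Gaussian labels and a regression slope shared by all targets, the optimum is exactly $(1+\rho)/2$, where $\rho$ is the fraction of the solver's variance that is linear in the labels. For 0/1 decisions this is at most $1/2+1/\pi\approx0.818$, and for Top-1 selection among many items it tends to $1/2$. Refitting the regression for every target gains nothing asymptotically, provided the distance between independent optimal decisions concentrates. We also determine the worst case over all distributions of source comparisons. For a compact decision set of dimension at least three, the best distance misranks exactly one third of the comparisons, unless the convex hull of the set is an ellipsoid.

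## 1 Introduction

A practitioner with little target data must often choose a source dataset to train on. A dataset distance offers a simple rule: take the closest one. In the PtO framework, predictions parametrize an optimization problem, so the rule is useful to the extent that distance predicts decision regret.

Rodriguez-Diaz et al. (2025) showed that distances built from features and labels can predict regret poorly. Their OTD³ adds a decision term to an optimal transport (OT) cost. They state that it is a metric, and they find experimentally that it explains much of the variance in regret transferability. It is natural to ask how much more a better metric could explain.

One difficulty is that transfer has a direction. In fact, the decision term makes OTD³ itself asymmetric (Section 3.2). This alone does not say what symmetry would cost. A different distance could use the datasets and the optimization problem in any way, and each target could calibrate it with its own regression.

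In this work we compute that cost. We consider zero-shot transfer under target shift, with a linear objective, and we optimize over all symmetric functions of two tasks. Our contributions are:

- **The optimal $R^2$.** For Gaussian tasks we find the optimum and a distance that attains it. The result is exact for a shared slope. It is asymptotic for target-specific slopes, under a concentration condition (Theorem 5.2).
- **A ceiling for combinatorial problems.** In the same setting, with independent labels, the optimum for 0/1 decisions is at most $1/2+1/\pi$. This constant is sharp (Corollary 5.3).
- **The optimal ranking error.** In dimension at least three, the worst-case error is $0$ for ellipsoids and $1/3$ for every other convex hull of decisions (Theorem 5.5).

## 2 Related Work

**Decision-aware distances.** OTD³ extends the OT dataset distance of Alvarez-Melis and Fusi (2020). Bertsimas and Mundru (2023) use regret and its symmetrization as transport costs for scenario reduction. Liu and Liu (2026) develop the computation and estimation of regret transport. They observe that it is asymmetric and that its symmetrization violates the triangle inequality. Cho et al. (2026) give a reinforcement learning example in which symmetric distances miss the direction of transfer. These works analyze particular divergences or examples. We know of no earlier determination of the best $R^2$ or ranking error over all distances.

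**Losses compatible with a metric.** Friedman (1983) showed that expected quadratic and spherical scores are monotone in a metric. Nau (1985) identified a transitivity obstruction and used it to exclude the logarithmic score. Our cyclic triples are obstructions of this kind; Darling et al. (2023) study them in abstract ranking systems. Theorem 5.5 finds such triples in general compact decision sets, including discrete ones, and gives the resulting error rate.

**Tools.** The constant $2/\pi$ comes from the classical level-one inequality (see O'Donnell, 2014). Our approximation by step functions is a cut-norm argument in the style of Frieze and Kannan (1999). Theorem 5.5 parallels the fact that symmetric orthogonality characterizes Euclidean norms in dimension at least three (James, 1947). Its proof uses inscribed triangles of maximal area. In the plane, these are periodic orbits of symplectic billiards (Albers and Tabachnikov, 2018), for which Baracco and Bernardi (2023) proved a related characterization of ellipses.

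## 3 Background

### 3.1 Predict-then-Optimize under Target Shift

Fix a sample of features, a model class, and a downstream problem with a linear objective (Elmachtoub and Grigas, 2022). Each model produces decisions on the sample, which we concatenate into a vector $z\in\mathbb R^d$. Let $\Omega$ be the set of these vectors. We assume throughout that $\Omega$ is compact and has at least two points.

Datasets share their features and differ in their label vector $y\in\mathbb R^d$. Exact decision-focused training returns
$$w(y)=\operatorname*{argmax}_{z\in\Omega}\ \langle z,y\rangle .$$
A *task* is a label vector for which the maximizer is unique. Almost every $y$ is a task, because $w$ is the gradient of the convex function $h(y)=\max_{z\in\Omega}\langle z,y\rangle$. The *transfer regret* from a source $s$ to a target $t$ is
$$r(s,t)=\langle w(t)-w(s),\,t\rangle .$$

### 3.2 Distances between Tasks

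By a *distance* we mean any measurable real function with $\delta(s,t)=\delta(t,s)$. It may depend on the features, on $\Omega$, and on the distribution of tasks. We require neither the triangle inequality nor efficient computation.

On one-sample datasets with a common feature and unrestricted models, OTD³ equals
$$\alpha_Y\,d_{\mathcal Y}(s,t)+\alpha_W\,r(s,t),$$
where $d_{\mathcal Y}$ is a label metric and $\alpha_Y,\alpha_W$ are weights. For Top-1 selection with $s=(2,0)$ and $t=(0,1)$, we have $r(s,t)=1$ and $r(t,s)=2$. So the metric property in Proposition 5.2 of Rodriguez-Diaz et al. (2025) fails as stated. With $\alpha_Y=0$, their formula predicts regret perfectly on these datasets. Our bounds measure what every symmetric replacement must lose.

## 4 Motivating Example

Consider Top-1 selection among three items. For a small $\eta>0$, take
$$y_1=(1,\,1-\eta,\,0),\qquad y_2=(0,\,1,\,1-\eta),\qquad y_3=(1-\eta,\,0,\,1).$$
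With indices modulo 3, target $y_i$ has regret $\eta$ from source $y_{i+1}$ and regret $1$ from source $y_{i-1}$. A distance that picks the better source for all three targets would satisfy
$$\delta(y_1,y_2)<\delta(y_1,y_3)<\delta(y_2,y_3)<\delta(y_1,y_2).\tag{1}$$
Every distance therefore fails on one of them. We call three tasks a *cyclic triple* if $r(y_{i+1},y_i)<r(y_{i-1},y_i)$ for each $i$.

Both the labels and the optimization problem in this example were chosen by hand. Section 5.1 replaces the labels with random ones. Section 5.2 shows that the choice of problem hardly matters.

## 5 Limits of Dataset Distances

### 5.1 Predicting Transferability

Let $s,t$ be independent $N(0,I_d)$ tasks. In this subsection distances are square-integrable. A different covariance $\Gamma$ is handled by replacing $\Omega$ with $\Gamma^{1/2}\Omega$. Adding a common mean to all label coordinates changes nothing if all decisions have the same coordinate sum.

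**Definition 5.1.** Let $R_t^2(\delta)$ be the squared correlation between $\delta(s,t)$ and $r(s,t)$ over the source $s$, and put $R^2(\delta)=\mathbb E_t R_t^2(\delta)$. The *pooled* score $R^2_{\rm pool}(\delta)$ is the squared correlation between $\delta-\mathbb E_s\delta$ and $r-\mathbb E_sr$ over the pair $(s,t)$. Correlation with a constant is taken to be zero.

The first score fits a separate regression for each target and averages the results. The second fits one intercept per target and a shared slope. Rodriguez-Diaz et al. (2025) regress across sources for a fixed target. Their transferability is then an affine function of regret, so it gives the same squared correlation.

Two parameters of the solver govern the answer. With $\Sigma=\operatorname{Cov}(w(t))$ and $A=\mathbb E[w(t)t^\top]$, define
$$\rho=\frac{\|A\|_F^2}{\operatorname{tr}\Sigma},\qquad \varepsilon=\frac{\operatorname{sd}\big(\|w(s)-w(t)\|^2\big)}{\mathbb E\,\|w(s)-w(t)\|^2}.$$
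Here $\rho\in[0,1]$ is the fraction of the variance of $w$ explained by its best affine approximation. The parameter $\varepsilon$ is small when the distance between independent optimal decisions concentrates. For Top-$K$ among $d$ items, $\varepsilon=(d-1)^{-1/2}$.

The optimal distance is symmetrized regret, corrected for the average difficulty $\bar r(t)=\mathbb E_s\,r(s,t)$ of each task:
$$\delta^\star(s,t)=r(s,t)+r(t,s)-\bar r(s)-\bar r(t).$$

**Theorem 5.2.** *There is an absolute constant $C$ such that the following hold for every $\Omega$, with standard Gaussian tasks.*

*(a) Every distance satisfies*
$$R^2_{\rm pool}(\delta)\le\frac{1+\rho}{2}=R^2_{\rm pool}(\delta^\star).$$

*(b) Every distance satisfies*
$$R^2(\delta)\le\frac{1+\rho}{2}+C\varepsilon^{1/30},\qquad\text{while}\qquad R^2(\delta^\star)\ge\frac{1+\rho}{2}-\sqrt2\,\varepsilon .$$

*Metrics come arbitrarily close to both guarantees for $\delta^\star$.*

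All proofs are in the supplementary material. Part (a) is an orthogonal decomposition. Part (b) is harder, because target-specific slopes let a symmetric distance produce asymmetric predictions. To show that this does not help, we prove that the two directions of transfer cannot be appreciably anticorrelated between any two large groups of tasks. This step uses the optimality of $w$.

Some condition on $\varepsilon$ is needed in (b). If $\Omega$ has two points, then $\rho=2/\pi$ and $\varepsilon=1$, and the indicator of $w(s)\ne w(t)$ has $R^2=1$.

**Corollary 5.3.** *Let $\Omega\subseteq\{0,1\}^d$, with standard Gaussian tasks. Then $\rho\le2/\pi$, so every distance satisfies*
$$R^2_{\rm pool}(\delta)\le\frac12+\frac1\pi,\qquad R^2(\delta)\le\frac12+\frac1\pi+C\varepsilon^{1/30}.$$
*The constant is sharp: $\Omega=\{0,1\}^d$ has $\rho=2/\pi$ and $\varepsilon=d^{-1/2}$.*

*Suppose also that every decision selects $k$ items, and that $q=\mathbb E\langle w(s),w(t)\rangle/k$ is at most $1/2$. Then $\rho\le4\sqrt q$ and $\varepsilon\le2\sqrt q$. Hence both optimal scores tend to $1/2$ as $q\to0$.*

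### 5.2 Selecting Sources

For source selection, only the order of the distances matters. We now drop both the linear regression and the Gaussian model.

**Definition 5.4.** A *comparison* is a triple of tasks $(t;s,s')$ with $r(s,t)<r(s',t)$. A distance *misranks* it if $\delta(s,t)\ge\delta(s',t)$. Define
$$\operatorname{err}(\Omega)=\sup_Q\ \inf_\delta\ Q(\text{misranked comparisons}),$$
where $Q$ ranges over finitely supported distributions of comparisons.

The distance is chosen after $Q$, so it may be fitted to the benchmark.

**Theorem 5.5.** *Suppose $\operatorname{conv}\Omega$ has dimension at least three. If it is an ellipsoid, then $\operatorname{err}(\Omega)=0$. Otherwise there is a cyclic triple of tasks, and $\operatorname{err}(\Omega)=1/3$.*

No smoothness is assumed, and the three tasks have unique optimal decisions. In particular, the value is $1/3$ for every combinatorial problem and model class whose decision vectors affinely span at least three dimensions.

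The lower bound also covers scores of the form $a(s)+b(t)+\delta(s,t)$, a common shape for adaptation bounds. Such a score ranks sources exactly as the symmetric function $a(s)+a(t)+\delta(s,t)$ does.

## 6 Combinatorial Settings

**Top-$K$.** Let $I(p)=\varphi(\Phi^{-1}(p))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. If $d\to\infty$ and $K/d\to p\in(0,1)$, both optimal scores tend to
$$\frac12+\frac{I(p)^2}{2p(1-p)}.$$

**Sparse symmetric problems.** If every decision selects $k$ of $d$ items and the symmetries of the problem act transitively on the items, then $q=k/d$. Corollary 5.3 gives the limit $1/2$ whenever $k=o(d)$.

| Problem, with standard Gaussian labels | Limit of the optimal score |
|---|---|
| Unconstrained selection, or Top-$K$ with $K/d\to1/2$ | $0.818$ |
| Top-$K$ with $K/d\to1/10$ | $0.671$ |
| Top-$K$ with $K=o(d)$ | $0.5$ |
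| Assignment; spanning trees or tours in a complete graph | $0.5$ |

**Decisions versus labels.** The squared label distance $\|s-t\|^2$ has pooled score at most $2\rho/3$ (Appendix C). For Top-1 among many items it explains a vanishing fraction of the variance, whereas $\delta^\star$ explains half. This supports the thesis of Rodriguez-Diaz et al. (2025) that distances should use decisions, and it gives the largest gain available to a symmetric distance.

## 7 Discussion

For Gaussian tasks, the linearity of the solver determines how much of transfer regret a distance can explain. Under the conditions of Theorem 5.2, scores appreciably above $(1+\rho)/2$ require a directed comparison. The asymmetry of OTD³ is therefore worth keeping.

Our results do not contradict the experiments of Rodriguez-Diaz et al. (2025), which use a directed score, a fixed target, and structured shifts. We do not treat fine-tuning, objectives that are nonlinear in the label, or distances whose component weights change with the target. Some assumption on the labels is necessary: for unconstrained selection with $\pm1$ labels, regret is the Hamming distance. We have not optimized $C$ or the exponent $1/30$, so Theorem 5.2(b) is an asymptotic statement. Finding the best ranking error for Gaussian tasks remains open.

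# Supplementary Material

## A Preamble for Theorem 5.2

Translating and rescaling $\Omega$ changes neither the scores nor $\rho$ and $\varepsilon$. In Appendices A and B we therefore assume $\mathbb Ew=0$ and $\operatorname{tr}\Sigma=1$. Put
$$u=\langle w(s),t\rangle,\qquad v=\langle w(t),s\rangle .$$
Then $r(s,t)=h(t)-u$ and $\delta^\star=-(u+v)$. Both $u$ and $v$ have variance one. Each has conditional mean zero given $s$, and also given $t$.

In the expansion $\|w(s)-w(t)\|^2=\|w(s)\|^2+\|w(t)\|^2-2\langle w(s),w(t)\rangle$, the three terms are uncorrelated. Hence $\varepsilon^2=\frac12\operatorname{Var}\|w\|^2+\|\Sigma\|_F^2$, which gives
$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le\varepsilon,\qquad \operatorname{Var}\|w\|^2\le2\varepsilon^2.\tag{2}$$

For measurable $f:\mathbb R^d\to[0,1]$, let $A_f=\mathbb E[f(t)\,w(t)t^\top]$.

**Lemma A.1.** *There is a symmetric positive semidefinite matrix $P_f$ such that*
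$$\|P_f\|_F=\|A_f\|_F\le1,\qquad \|A_f-P_f\|_F^2\le4\operatorname{sd}(f)\sqrt\varepsilon\le2\sqrt\varepsilon .$$
*In particular, taking $f\equiv1$ shows that $A$ is symmetric.*

*Proof.* Take a polar decomposition $A_f=OP_f$ with $O$ orthogonal. Bessel's inequality, applied to each coordinate of $fw$, gives $\|A_f\|_F^2\le\mathbb E\|w\|^2=1$. Cauchy–Schwarz and (2) give $\|P_f\|_{\rm op}=\|A_f\|_{\rm op}\le\sqrt\varepsilon$.

Since $h$ is Lipschitz with gradient $w$, the Gaussian Poincaré inequality gives $\operatorname{Var}h(t)\le\mathbb E\|w\|^2=1$. By optimality, $\langle w(t),t\rangle=h(t)$ and $\langle w(t),Ot\rangle\le h(Ot)$. The vectors $Ot$ and $t$ have the same law, so
$$\operatorname{tr}P_f-\operatorname{tr}A_f=\mathbb E\big[f(t)\langle w(t),Ot-t\rangle\big]\le\mathbb E\big[f(t)\,(h(Ot)-h(t))\big]\le2\operatorname{sd}(f).$$
Finally,
$$\|A_f-P_f\|_F^2\le\|P_f\|_{\rm op}\,\big\|(O-I)P_f^{1/2}\big\|_F^2=2\|P_f\|_{\rm op}\,(\operatorname{tr}P_f-\operatorname{tr}A_f).\qquad\square$$

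Independence of $s$ and $t$ gives
$$\mathbb E[f(s)g(t)\,uv]=\operatorname{tr}(A_fA_g).\tag{3}$$
Since $A$ is symmetric, it follows that $\mathbb E[uv]=\rho$.

**Lemma A.2.** *Suppose $\varepsilon\le1$, and let $W$ be one of $\pm u$, $\pm v$, $u^2-1$, $v^2-1$, $uv$. Then $\|W\|_2\le3$, and for all measurable $f,g:\mathbb R^d\to[0,1]$,*
$$\mathbb E[f(s)g(t)\,W]\ge-3\varepsilon^{1/4}.$$

*Proof.* Given $s$, the variable $u$ is $N(0,\|w(s)\|^2)$. So $\mathbb Eu^4=\mathbb Ev^4=3\,\mathbb E\|w\|^4\le9$ by (2), and the bounds on $\|W\|_2$ follow.

For $W=\pm u$,
$$|\mathbb E[f(s)g(t)u]|=\big|\big\langle\mathbb E[f(s)w(s)],\ \mathbb E[g(t)t]\big\rangle\big|\le\sqrt\varepsilon .$$

For $W=u^2-1$, let $\Sigma_f=\mathbb E[fww^\top]$. Since $0\preceq\Sigma_f\preceq\Sigma$, we have $\operatorname{Var}(t^\top\Sigma_ft)=2\|\Sigma_f\|_F^2\le2\varepsilon^2$. Therefore
$$\mathbb E[f(s)g(t)(u^2-1)]=\mathbb E\big[g(t)(t^\top\Sigma_ft-\operatorname{tr}\Sigma_f)\big]+\mathbb Eg\cdot\mathbb E\big[f(\|w\|^2-1)\big]\ge-2\sqrt2\,\varepsilon .$$
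The cases $\pm v$ and $v^2-1$ follow by exchanging $s$ and $t$.

For $W=uv$, combine (3), Lemma A.1 and $\operatorname{tr}(P_fP_g)\ge0$:
$$\operatorname{tr}(A_fA_g)\ge-\|A_f-P_f\|_F-\|A_g-P_g\|_F\ge-2\sqrt2\,\varepsilon^{1/4}.\qquad\square$$

The next lemma extends this estimate to weights that depend on the source through two real parameters. Implied constants are absolute.

**Lemma A.3.** *Let $\varepsilon$ and $W$ be as in Lemma A.2. Let $c_s,\mu_s$ be measurable real functions of $s$, and let $L\ge1$. Suppose a measurable weight has the form $k(s,t)=F_t(c_s)\,G_t(\mu_s)$, where*

- *$F_t\ge0$ has supremum and total variation $O(1)$, uniformly in $t$;*
- *$G_t$ is monotone with values in $[0,L]$.*

*Then for every integer $n\ge1$,*
$$\mathbb E[kW]\ge-O(L)\,\big(n^2\varepsilon^{1/4}+n^{-1/2}\big).$$

*Proof.* Cut the line at the $n$-quantiles of $c_s$. This gives at most $2n$ pieces, each a single point or an open interval of probability at most $1/n$. Do the same for $\mu_s$. Together these partitions divide the sources into at most $4n^2$ cells. Let $\bar k(s,t)$ be the average of $k(\cdot,t)$ over the cell of $s$.

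Fix $t$. The oscillations of $F_t$ on the pieces sum to $O(1)$, and they vanish on single points. So the mean square of its oscillation on the piece containing $c_s$ is $O(1/n)$. For $G_t$ the corresponding bound is $L^2/n$. Hence $\|k-\bar k\|_2=O(L/\sqrt n)$, and $|\mathbb E[(k-\bar k)W]|=O(L/\sqrt n)$.

The function $\bar k$ is a sum of at most $4n^2$ products of a cell indicator in $s$ with a function of $t$ valued in $[0,O(L)]$. Apply Lemma A.2 to each product. $\square$

## B Proof of Theorem 5.2

Since $r=h(t)-u$ and every target has its own intercept, we may regress $u$ in place of $r$.

**Upper bound in (a).** Let $e=u-c\,\delta-b(t)$ be the residual of the pooled regression, so that $\mathbb Ee^2=1-R^2_{\rm pool}(\delta)$. Let $e'$ be the same expression with $s$ and $t$ exchanged. By symmetry of $\delta$,
$$e-e'=(u-v)+b(s)-b(t).$$
The term $u-v$ is orthogonal to $b(s)-b(t)$. Hence
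$$4\,\mathbb Ee^2\ge\mathbb E(e-e')^2\ge\mathbb E(u-v)^2=2(1-\rho).$$

**Upper bound in (b).** We may assume $\varepsilon\le1$. Put $\mu_t=\mathbb E_s\delta(s,t)$, and let $c_t$ be the regression slope for target $t$, with $c_t=0$ if $\delta(\cdot,t)$ is almost surely constant. The residual and its transpose are now
$$e=u-c_t(\delta-\mu_t),\qquad e'=v-c_s(\delta-\mu_s).$$
We have $\mathbb E_se^2=(1-R_t^2)\,t^\top\Sigma t$. By (2),
$$\big|\,\mathbb Ee^2-(1-R^2(\delta))\,\big|\le\mathbb E\,|t^\top\Sigma t-1|\le\sqrt2\,\varepsilon.\tag{4}$$
It suffices to bound $\mathbb Ee^2$ from below.

*Step 1: eliminate the distance.* Let $\chi$ equal $1$, $1/2$ or $0$ according as $|c_t|$ is less than, equal to, or greater than $|c_s|$. Since $\chi(s,t)+\chi(t,s)=1$, every symmetric integrable $X$ satisfies $\mathbb E[\chi X]=\frac12\mathbb EX$.

Put $\lambda=c_t/c_s$ where $\chi>0$ and $c_s\ne0$, and put $\lambda=0$ elsewhere. Then $|\lambda|\le1$. Wherever $\chi>0$ we have $\lambda c_s=c_t$, so
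$$e-\lambda e'=x-m,\qquad\text{where }x=u-\lambda v,\quad m=c_t(\mu_s-\mu_t).$$
By Cauchy–Schwarz,
$$\mathbb Ee^2=\mathbb E\big[\chi(e^2+e'^2)\big]\ge\mathbb E\Big[\frac{\chi\,(x-m)^2}{1+\lambda^2}\Big].\tag{5}$$

*Step 2: truncate the intercept.* Let $\bar m$ be $m$ clipped to $[-L,L]$, where $L\ge1$. We claim that
$$(x-m)^2\ge x^2-2x\bar m-x^4/L^2.\tag{6}$$
If $x$ and $m$ have the same sign and both exceed $L$ in absolute value, the right side is negative. In every other case $|x-m|\ge|x-\bar m|$, which implies (6). Note also that $\mathbb Ex^4\le144$.

*Step 3: isolate the main term.* We use the identity
$$\frac{x^2}{1+\lambda^2}=(1-uv)+\frac{u^2-1}{1+\lambda^2}+\frac{\lambda^2(v^2-1)}{1+\lambda^2}+\frac{(1-\lambda)^2}{1+\lambda^2}\,uv.\tag{7}$$
Substitute (6) and (7) into (5). The first term of (7) is symmetric, so it contributes $\mathbb E[\chi(1-uv)]=(1-\rho)/2$. The quartic term contributes at least $-144/L^2$.

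What remains is $\chi$ times the last three terms of (7), together with $-2\chi\bar m(u-\lambda v)/(1+\lambda^2)$. In this last expression, split $\bar m$ and the factor $\lambda$ into positive and negative parts. We obtain nine terms in total, each of the form $kW$ with $W$ as in Lemma A.2. Each weight $k$ is a fixed nonnegative Lipschitz function of $(\chi,\lambda)$, multiplied by $1$, $\bar m_+$ or $\bar m_-$.

For fixed $t$, the quantities $\chi$ and $\lambda$ are functions of $c_s$ with total variation at most $4$. The quantities $\bar m_\pm$ are monotone functions of $\mu_s$. So Lemma A.3 applies, and
$$\mathbb Ee^2\ge\frac{1-\rho}{2}-O\big(Ln^2\varepsilon^{1/4}+Ln^{-1/2}+L^{-2}\big).$$
Take $n=\lceil\varepsilon^{-1/10}\rceil$ and $L=\varepsilon^{-1/60}$. The error is then $O(\varepsilon^{1/30})$, and (4) completes the upper bound.

**Attainment.** Predicting $u$ by $-\delta^\star/2$ leaves the residual $(u-v)/2$, whose mean square is $(1-\rho)/2$. This gives equality in (a). Together with (4), it gives the lower bound in (b).

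To obtain metrics, clip $\delta^\star$ to $[-M,M]$, add $3M$, and set the diagonal to zero. All off-diagonal values lie in $[2M,4M]$, so the triangle inequality holds. The intercept absorbs the added constant, and the clipped function converges to $\delta^\star$ in $L^2$ as $M\to\infty$. $\square$

## C Proof of Corollary 5.3 and Calculations for Section 6

Let $p_i=\Pr[w_i(t)=1]$, so that $\operatorname{tr}\Sigma=\sum_ip_i(1-p_i)$. Row $i$ of $A$ is $\mathbb E[t\,\mathbf 1\{w_i=1\}]$. Among events of probability $p_i$, a half-space maximizes the component of this vector in any given direction. So the row has norm at most $I(p_i)$.

We next check that $D(p)=\frac2\pi p(1-p)-I(p)^2$ is nonnegative. It is symmetric about $1/2$, and
$$D(\tfrac12)=D'(\tfrac12)=D(1)=0,\qquad D''(p)=2-\tfrac4\pi-2\,\Phi^{-1}(p)^2.$$
Thus $D$ is first convex and then concave on $[1/2,1]$, and the boundary values force $D\ge0$. Summing over the rows gives $\rho\le2/\pi$.

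For the full cube, $A=I_d/\sqrt{2\pi}$ and $\Sigma=I_d/4$, and $\|w(s)-w(t)\|^2$ is $\mathrm{Binomial}(d,1/2)$. This gives the stated values.

Now suppose all decisions select $k$ items. Then $\sum p_i=k$, $\sum p_i^2=qk$ and $\operatorname{tr}\Sigma=k(1-q)$. Hölder's inequality gives $I(p)\le3^{1/4}p^{3/4}$. By Cauchy–Schwarz,
$$\|A\|_F^2\le\sqrt3\sum_ip_i^{3/2}\le k\sqrt{3q},$$
so $\rho\le4\sqrt q$. The overlap $X=\langle w(s),w(t)\rangle/k$ lies in $[0,1]$ and has mean $q$, so $\operatorname{Var}X\le q$. Since $\|w(s)-w(t)\|^2=2k(1-X)$, we get $\varepsilon\le\sqrt q/(1-q)\le2\sqrt q$. $\square$

**Top-$K$.** Both $A$ and $\Sigma$ are invariant under coordinate permutations and have zero column sums. Hence both are multiples of the projection onto $\mathbf 1^\perp$. The norm $\|w-\mathbb Ew\|$ is constant, so the identity preceding (2) gives $\varepsilon^2=1/(d-1)$. Since $\operatorname{tr}A=\mathbb Eh$,
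$$\rho=\frac{(\mathbb Eh)^2}{(d-1)\,K\,(1-K/d)}.$$
Here $h$ is the sum of the $K$ largest of $d$ independent standard normal variables. The law of large numbers for trimmed sums gives $\mathbb Eh/d\to I(p)$.

**Label distance.** Use the normalization of Appendix A. Centering $\|s-t\|^2$ over $s$ gives $\|s\|^2-d-2\langle s,t\rangle$. This has variance $6d$ and covariance $-2\operatorname{tr}A$ with $u$. Its pooled score is therefore $2(\operatorname{tr}A)^2/(3d)\le2\rho/3$.

## D Preamble for Theorem 5.5

We use the following characterization, which needs neither smoothness nor strict convexity.

**Theorem D.1** (Blaschke–Marchaud; Marchaud, 1959; see also Chirvasitu, 2016). *Let $Z\subset\mathbb R^3$ be a compact convex set with interior. Suppose that for every direction $\xi$ there is a plane $H$ such that $Z\cap H$ and $Z$ have the same projection along $\xi$. Then $Z$ is an ellipsoid.*

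**Lemma D.2.** *Let $Z\subset\mathbb R^3$ be a compact convex set with interior. If the decision set $Z$ has no cyclic triple, then it is an ellipsoid.*

*Proof.* Indices are taken modulo 3.

*Step 1: maximal triangles.* For $\mathbf a=(a_1,a_2,a_3)\in Z^3$, let $\nu(\mathbf a)=\sum_ia_i\times a_{i+1}$. This vector is normal to the triangle and invariant under translation. The function
$$\Delta(\xi)=\max_{\mathbf a\in Z^3}\ \langle\xi,\nu(\mathbf a)\rangle$$
is convex, and it is positive for $\xi\ne0$. Fix a nonzero $\xi$ at which it is differentiable, and let $\mathcal M$ be the compact set of maximizers. All of them satisfy $\nu(\mathbf a)=\nu_0:=\nabla\Delta(\xi)$. So each lies in a plane orthogonal to $\nu_0$.

Among these planes, let $H$ be the one on which $\langle\nu_0,\cdot\rangle$ is largest. Put $Z_H=Z\cap H$ and $\mathcal M_H=\mathcal M\cap Z_H^3$. Write $[x,x']=\langle\xi,x\times x'\rangle$. Since $\langle\xi,\nu_0\rangle>0$, this is an area form on $H$, and we use it to orient $H$.

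Let $\mathbf a\in\mathcal M_H$ and $e_i=a_{i+1}-a_{i-1}$. The vertex $a_i$ maximizes $[\,\cdot\,,e_i]$ over $Z$. This functional vanishes on $\xi$ and is nonconstant on $H$. Hence $a_i$ lies on the relative boundary $\partial Z_H$, and its projection along $\xi$ lies on the boundary of the projection of $Z$.

We claim that every point of $\partial Z_H$ is a vertex of a triangle in $\mathcal M_H$. Steps 2 and 3 assume otherwise and construct a cyclic triple.

*Step 2: a maximal triangle that cannot advance.* By assumption, the vertices form a nonempty, proper, closed subset of $\partial Z_H$. Choose a vertex $a_1$ that is followed counterclockwise by an open arc with no vertices. Among triangles of $\mathcal M_H$ with first vertex $a_1$, choose $\mathbf a$ to maximize the sum of the counterclockwise arc lengths from $a_1$ to $a_2$ and from $a_1$ to $a_3$.

Move the origin to the centroid of $\mathbf a$. With $\kappa=\Delta(\xi)/3>0$, we have
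$$[a_i,a_{i+1}]=\kappa,\qquad[a_i,e_i]=2\kappa,\qquad[e_i,e_{i+1}]=3\kappa .$$
Define $\tau(\mathbf b)=\sum_i[a_i,b_i]$. We show that
$$\tau(\mathbf b)<0\quad\text{for all }\mathbf b\in\mathcal M_H\setminus\{\mathbf a\}\text{ close enough to }\mathbf a.\tag{8}$$

Put $e_i'=b_{i+1}-b_{i-1}$. Maximality of both triangles gives $[b_i-a_i,e_i]\le0\le[b_i-a_i,e_i']$. So $b_i-a_i=\lambda_ig_i$ for some real $\lambda_i$ and some $g_i$ on the segment from $e_i$ to $e_i'$. For $\mathbf b$ close to $\mathbf a$ we have $[g_i,g_{i+1}]>0$ and $[a_i,g_i]>0$. In particular, $[a_i,b_i]$ has the sign of $\lambda_i$, and it is positive exactly when $b_i$ is counterclockwise from $a_i$.

Suppose the $\lambda_i$ take both signs. Exchange $a_i$ and $b_i$ for every $i$ in $J=\{i:\lambda_i>0\}$. The objective values of the two resulting triangles sum to
$$2\Delta(\xi)-\sum_{i:\ |\{i,i+1\}\cap J|=1}\lambda_i\lambda_{i+1}[g_i,g_{i+1}].$$
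Every product $\lambda_i\lambda_{i+1}$ in this sum is nonpositive. At least one is negative, because any two indices are adjacent. The total exceeds $2\Delta(\xi)$, which is impossible.

Suppose instead that all $\lambda_i\ge0$. The empty arc forces $\lambda_1=0$, and the choice of $\mathbf a$ then forces $\mathbf b=\mathbf a$. So for $\mathbf b\ne\mathbf a$, all $\lambda_i\le0$ and one is negative. This proves (8).

*Step 3: three tasks.* Let $\sigma(\mathbf b)=\sum_i\langle\nu_0,b_i\rangle$. On $\mathcal M$ we have $\sigma\le0$, with equality exactly on $\mathcal M_H$. Choose a closed ball $U\subset(\mathbb R^3)^3$ around $\mathbf a$ on which (8) holds and $[a_i,b_{i+1}-b_{i-1}]\ge\kappa$ for all $i$.

On the compact set $\mathcal M\cap\partial U\cap\{\tau\ge0\}$ we have $\sigma<0$. So for a large fixed $M$, the function $\theta=\tau+M\sigma$ is negative on all of $\mathcal M\cap\partial U$. Also $\theta(\mathbf a)=0$.

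For $\eta>0$, maximize
$$\Psi(\mathbf b)=\langle\xi,\nu(\mathbf b)\rangle+\eta\,\theta(\mathbf b)+\sum_i\langle\zeta_i,b_i\rangle$$
over $Z^3\cap U$. Choose the vectors $\zeta_i$, with $\|\zeta_i\|\le\eta^2$, so that the maximizer $\mathbf b^\eta$ is unique. Almost every choice works, because the maximum is convex in $(\zeta_i)$ and hence differentiable almost everywhere.

Comparing $\mathbf b^\eta$ with $\mathbf a$ gives
$$\langle\xi,\nu(\mathbf b^\eta)\rangle\ge\Delta(\xi)-O(\eta),\qquad\theta(\mathbf b^\eta)\ge-O(\eta).$$
So every limit point as $\eta\to0$ lies in $\mathcal M\cap\{\theta\ge0\}$. It follows that $\mathbf b^\eta$ is interior to $U$ for small $\eta$. It also follows that the edges $e_i^\eta=b^\eta_{i+1}-b^\eta_{i-1}$ satisfy $\langle\nu_0,e_i^\eta\rangle\to0$.

The function $\Psi$ is affine in each vertex separately. Let $y_i$ be its gradient in the $i$th vertex at $\mathbf b^\eta$. Then $b_i^\eta$ is a strict local maximizer of $\langle y_i,\cdot\rangle$ on the convex set $Z$, and hence its unique global maximizer. Thus $y_i$ is a task with $w(y_i)=b_i^\eta$. For small $\eta$,
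$$r(y_{i-1},y_i)-r(y_{i+1},y_i)=\langle y_i,e_i^\eta\rangle=[e_i^\eta,e_i^\eta]+\eta\big([a_i,e_i^\eta]+M\langle\nu_0,e_i^\eta\rangle\big)+O(\eta^2)>0.$$
This is a cyclic triple. The contradiction proves the claim of Step 1.

*Step 4: conclusion.* By the claim, the boundary of the projection of $Z_H$ lies in the boundary of the projection of $Z$. These nested planar convex bodies are therefore equal. This holds for almost every $\xi$. For any other direction, take a convergent sequence of good directions and a subsequence along which the planes and sections converge. The limit plane has the same property. Theorem D.1 now applies. $\square$

## E Proof of Theorem 5.5

Let $Z=\operatorname{conv}\Omega$. It has the same tasks and regrets as $\Omega$. Passing to its affine hull, we may assume that $Z$ has interior in $\mathbb R^d$, with $d\ge3$.

**Ellipsoids.** If $Z=\{z_0+Bz:\|z\|\le1\}$, then
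$$r(s,t)=\|B^\top t\|\,\big(1-\cos\angle(B^\top s,B^\top t)\big).$$
The angle is a distance that misranks no comparison.

**Lower bound.** Suppose $Z$ is not an ellipsoid. Then its orthogonal projection onto some three-dimensional subspace $V$ is not an ellipsoid. Indeed, otherwise $h$ would be a linear function plus a Euclidean norm on every such subspace. Its odd part would then be linear, and its even part would be a norm satisfying the parallelogram law. This would make $Z$ an ellipsoid.

Lemma D.2 gives a cyclic triple $y_1,y_2,y_3\in V$ for the projection. So $\langle y_i,z_{i+1}-z_{i-1}\rangle>0$ for every choice of maximizers $z_i\in Z$ of $\langle y_i,\cdot\rangle$. By compactness, these inequalities persist for all nearby labels and their maximizers. Tasks are dense, so $Z$ has a cyclic triple.

Let $Q$ be uniform on the three comparisons of this triple. As in (1), every distance misranks at least one of them. Hence $\operatorname{err}(\Omega)\ge1/3$.

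**Upper bound.** Given $Q$, number the $N$ tasks that occur in its support in uniformly random order. Set $\delta(t,t)=0$. For two distinct tasks, name them so that $t$ has the larger number $j$, and set
$$\delta(s,t)=\delta(t,s)=j+\frac{r(s,t)}{1+r(s,t)}.$$

Consider a comparison $(t;s,s')$. If $s=t$, it is ranked correctly. Otherwise its three tasks are distinct.

- If $t$ has the largest number, the fractional parts rank the comparison correctly.
- If $s'$ has the largest number, the integer parts do.

So the comparison is misranked with probability at most $1/3$. Some numbering therefore misranks at most $1/3$ of the mass of $Q$. Adding $N+1$ to all off-diagonal values makes this distance a metric on the $N$ tasks without changing any ranking. $\square$
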